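\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dlim}{\xrightarrow{d}}
\newcommand{\plim}{\xrightarrow{P}}
\newcommand{\tdp}{\theta_n^{DP}}
\newcommand{\that}{\hat\theta_n}

\begin{document}
\title{A Short Proof for Private Confidence Regions\\ via the Score of the Exponential Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Cho and Awan recently proved that one draw from the Gaussian differentially private exponential mechanism, together with consistent covariance estimates, gives an asymptotically valid confidence region in M-estimation. Their theorem covers strongly convex and regularized convex losses, and the privacy budget may change with the sample size. We give a short proof of the theorem in its most general form. The proof studies the score, that is, the scaled gradient of the objective at the released point. A dilation of the density shows that the release is consistent. A translation of the density shows that the score is asymptotically Gaussian. An exact identity then converts the score into the bias-corrected error. The argument treats all regimes together and needs no Laplace approximation, regularized minimizer, almost-sure rate or coupling. It also yields the joint limit of the sampling and mechanism errors.
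\end{abstract}

\section{Introduction}\label{sec:intro}

An estimate released under differential privacy (DP; \citealp{dwork2006}) is random for two reasons: the data are a sample, and the release is deliberately perturbed. A confidence region built from the estimate has to reflect both.

The exponential mechanism (ExpMech; \citealp{mcsherry2007}) perturbs an M-estimator by drawing from a density that decays exponentially in the empirical loss. \citet{gopi2022} showed how to tune it for Gaussian differential privacy (GDP; \citealp{dong2022}) when the loss is strongly convex. For a general convex loss they add a quadratic penalty, which gives the regularized mechanism (RegExpMech). \citet{chen2026} developed inference for both mechanisms. Their main result, the Asymptotic Confidence Region theorem, says that a bias-corrected Wald ellipsoid has the nominal limiting coverage, even when the privacy noise dominates the sampling error. It appears in their Section~4.3 and is extended to general regularization in their Appendix~C.

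Their proof has four components: a Laplace approximation of the density about its mode, an expansion of the distance from that mode to the non-private estimator, almost-sure rates for the data, and a coupling built from two Skorokhod representations. The last two can be replaced by a routine conditioning argument. The first two remain if one rebuilds the proof from the convexity method of \citet{hjort1993}. The goal of this paper is a proof that dispenses with all four.

\subsection{Our Contributions}

\textbf{A Gaussian Limit for the Score.}
Translating the density of the mechanism multiplies it by the exponential of a linear function of the score, up to a factor that is nearly constant. Since translation preserves mass, the moment generating function of the score can be read off directly. This step requires only consistency of the release, which we obtain from one dilation.

\textbf{Bias Correction by an Exact Identity.}
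The score already contains the gradient of the penalty, so its limit is centered in every regularization regime. The fundamental theorem of calculus expresses the corrected error exactly in terms of the score. The mode of the regularized density is never introduced.

\textbf{Joint Private Inference.}
We deduce the confidence region theorem under one condition that includes all cases treated by \citet{chen2026}. Their joint limit theorem follows from the same identity. Beyond calculus, we use only textbook facts on convergence in probability and in distribution.

\subsection{Related Literature}

The theorem is due to \citet{chen2026}, and we know of no other proof of it. Our argument draws on three bodies of work.

\textbf{Exponential Mechanism and Private Optimization.}
\citet{awan2019} proved a fixed-data central limit theorem for the ExpMech under pure DP, and \citet{reimherr2019} studied a mechanism whose density is defined through the gradient of the loss. In objective perturbation \citep{chaudhuri2011}, the gradient at the released point is a prescribed noise vector, and \citet{wang2019} obtain confidence intervals by expanding this first-order condition. Our identity \eqref{eq:identity} is the same kind of expansion. For the ExpMech the law of the gradient is not prescribed, and Lemma~\ref{lem:score} supplies it.

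\textbf{Posterior Asymptotics.}
The density of the mechanism is a generalized posterior. \citet[Section~4B]{hjort1993}, \citet{miller2021} and \citet{brunel2026} analyze such densities by rescaling them and controlling their tails and normalizing constants. From Lemma~2 of \citet{hjort1993} we borrow the extension of a lower bound from a sphere to its exterior. Our dilation is a standard device for log-concave measures. Computing a posterior Laplace transform by shifting the parameter is the method of \citet{rivoirard2012} and \citet{castillo2015}; \citet{rosa2026} gives a counterpart based on integration by parts. The principle that $\nabla V$ is nearly Gaussian under $e^{-V}$ when $\nabla^2V$ is nearly constant is expressed by the Stein kernel of \citet{fathi2019}. What we add is to apply the shift to the score at the released point. The Taylor expansion then spans only the shift, and not the distance to the true parameter, so the relative sizes of noise, bias and sampling error play no role in it.

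\textbf{Conditional and Joint Limits.}
Passing from a nonrandom conditional limit to a joint limit is standard in bootstrap theory; see \citet{bucher2019}. We include the short argument and claim no novelty for it. The subsequence argument that ends our proof is that of \citet{chen2026}.

\subsection{Organization}
Section~\ref{sec:background} fixes notation and derives the exact identity. Section~\ref{sec:conditional} treats fixed data. Section~\ref{sec:joint} treats random data and states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:discussion} discusses the scope of the argument. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:special} converts the results to the GDP calibrations.

\section{Background and Problem Setup}\label{sec:background}

\subsection{M-Estimation}

Let $D_n=(s_1,\dots,s_n)$ consist of independent copies of a random observation $S$. Let $f_\theta(s)$ be a real-valued measurable loss, where $\theta$ ranges over a convex set $\Theta\subseteq\R^d$. The target $\theta_0$ minimizes $\ex f_\theta(S)$, and the non-private estimator $\that$ is a measurable minimizer of
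\[
F_n(\theta)=\frac1n\sum_{i=1}^nf_\theta(s_i).
\]
Smoothness will be assumed only on a fixed open set $\mathcal U$ with $\theta_0\in\mathcal U\subseteq\Theta$. We use the Euclidean norm and its operator norm.

\subsection{Private M-Estimation via the ExpMech}

Fix deterministic sequences satisfying
\begin{equation}\label{eq:standing}
0<k_n\to\infty,\qquad 0\le\lambda_n\to0.
\end{equation}
Given $D_n$, the release $\tdp$ has the density
\[
\pi_n(\theta)\propto e^{-k_nQ_n(\theta)}\quad(\theta\in\Theta),
\qquad
Q_n(\theta)=F_n(\theta)+\frac{\lambda_n}2\|\theta\|^2,
\]
which we extend by zero outside $\Theta$. We assume that it can be normalized, as it can whenever $Q_n$ is strongly convex. The scale of the total random error and the ratio of bias to privacy noise are
\[
\sigma_n=\sqrt{\frac1n+\frac1{k_n}},\qquad \beta_n=\lambda_n\sqrt{k_n}.
\]

Table~\ref{tab:calibration} lists the two calibrations studied by \citet{chen2026}. There $\epsilon_n$ is the GDP budget, and $L>0$ is a common Lipschitz constant of the maps $\theta\mapsto f_\theta(s)-f_\theta(s')$. The privacy guarantee is due to \citet{gopi2022} and is not used below. In the first row, \eqref{eq:standing} means $\epsilon_nn\to\infty$. In the second, it means $\mu_n=o(n)$ and $\epsilon_n\sqrt{n\mu_n}\to\infty$.

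\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\lambda_n$ & $k_n$ & $n/k_n$ & $\beta_n$\\
\midrule
ExpMech, $F_n$ $\mu$-strongly convex & $0$ & $\epsilon_n^2\mu n^2/L^2$ & $L^2/(\mu\epsilon_n^2n)$ & $0$\\
RegExpMech, $F_n$ convex, $\mu_n>0$ & $\mu_n/n$ & $\epsilon_n^2\mu_nn/L^2$ & $L^2/(\epsilon_n^2\mu_n)$ & $\kappa_n/L$\\
\bottomrule
\end{tabular}
\caption{The GDP calibrations, with $\kappa_n=\epsilon_n\mu_n^{3/2}/\sqrt n$.}
\label{tab:calibration}
\end{table}

Suppose that $F_n$ is $C^2$ on $\mathcal U$. Define the \emph{score} and the averaged Hessian by
\[
W_n=\sqrt{k_n}\,\nabla Q_n(\tdp),
\qquad
J_n=\int_0^1\nabla^2F_n\bigl(\that+u(\tdp-\that)\bigr)\,du.
\]
If the segment from $\that$ to $\tdp$ lies in $\mathcal U$, then $\nabla F_n(\that)=0$, and hence
\[
k_n^{-1/2}W_n=J_n(\tdp-\that)+\lambda_n\tdp.
\]
If $J_n$ is also invertible, then for every $d\times d$ matrix $B$,
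\begin{equation}\label{eq:identity}
(I_d+\lambda_nB)\,\tdp-\that
=k_n^{-1/2}J_n^{-1}W_n+\lambda_n\bigl(B-J_n^{-1}\bigr)\tdp.
\end{equation}
The first term on the right is the privacy noise, and the second is the bias left after correction by $B$. Both provisos will hold with probability tending to one. Any quantity that is undefined on an event of vanishing probability is set to zero there.

\section{Conditional Asymptotics}\label{sec:conditional}

In this section the data are fixed, and probabilities refer to the draw of $\tdp$.

\subsection{Assumptions for Conditional Analysis}

Fix a matrix $H\succ0$ and a constant $K<\infty$. Call a dataset of size $n$ \emph{regular} if it has the following two properties.
\begin{enumerate}
\item[\textbf{(R1)}] \textbf{Convexity and Minimizer.} $F_n$ is convex on $\Theta$, and $\|\that-\theta_0\|\le n^{-1/4}$.
\item[\textbf{(R2)}] \textbf{Local Curvature.} $F_n$ is $C^2$ on $\mathcal U$, and $\|\nabla^2F_n(\theta)-H\|\le n^{-1/4}+K\|\theta-\theta_0\|$ there.
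\end{enumerate}
Choose any regular dataset for each large $n$; the choices need not be nested. Put
\[
\delta_n=(\lambda_n+k_n^{-1})^{1/4}\to0.
\]
By (R1) and (R2), the closed ball of radius $3\delta_n$ about $\that$ eventually lies in $\mathcal U$, and
\begin{equation}\label{eq:hessian}
\sup_{\|\theta-\that\|\le3\delta_n}\|\nabla^2F_n(\theta)-H\|\to0.
\end{equation}

\subsection{Conditional Asymptotics for the Score}

\begin{lemma}[Consistency]\label{lem:consistency}
Along any sequence of regular datasets, $\pr(\|\tdp-\that\|>\delta_n)\to0$.
\end{lemma}

Moving a distant point halfway to $\that$ raises its density by a factor that tends to infinity, while the map shrinks volume only by the factor $2^d$. Distant points therefore carry little mass.

\begin{lemma}[CLT for the Score]\label{lem:score}
Along any sequence of regular datasets, $W_n\dlim N_d(0,H)$.
\end{lemma}

The proof compares $\pi_n(\theta+t/\sqrt{k_n})$ with $\pi_n(\theta)$. In both lemmas only ratios of the density occur, so the normalizing constant is never estimated. Neither lemma restricts $\beta_n$. The regimes of \citet{chen2026} appear only when we take $B=0$ in \eqref{eq:identity} and compare the two terms.

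\begin{corollary}[Conditional Error of the Mechanism]\label{cor:conditional}
Along any sequence of regular datasets:
\begin{enumerate}
\item[(i)] if $\beta_n\to\beta\in[0,\infty)$, then $\sqrt{k_n}(\tdp-\that)\dlim N_d(-\beta H^{-1}\theta_0,H^{-1})$;
\item[(ii)] if $\beta_n\to\infty$, then $\lambda_n^{-1}(\tdp-\that)\plim-H^{-1}\theta_0$.
\end{enumerate}
\end{corollary}

\section{Joint Asymptotics and Private Confidence Regions}\label{sec:joint}

From now on, probabilities refer to the data and all privacy noise together.

\subsection{From Conditional to Joint Limits}

\begin{lemma}[Asymptotic Independence]\label{lem:stack}
Let $T_n$ and $Y_n$ be random vectors, where $T_n$ is a measurable function of $D_n$ and $T_n\dlim T$. Suppose that $\ex[e^{it^\top Y_n}\mid D_n]\plim\ex e^{it^\top Y}$ for every $t$. Then $(T_n,Y_n)\dlim(T,Y)$, with $T$ and $Y$ independent.
\end{lemma}

This standard fact holds for any law of $D_n$. It contains the Stacking Theorem of \citet{chen2026}, whose hypothesis gives almost-sure convergence of the conditional characteristic functions. As they remark, convergence in probability is enough. Using that form is what lets us avoid almost-sure rates.

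\subsection{Joint Asymptotic Normality with ExpMech}

The following conditions are all among the hypotheses of \citet{chen2026}.
\begin{enumerate}
\item[\textbf{(P1)}] \textbf{Convexity.} $\Theta$ is convex with $\theta_0$ in its interior, and each $F_n$ is almost surely convex on $\Theta$.
\item[\textbf{(P2)}] \textbf{Smoothness.} Almost surely, $\theta\mapsto f_\theta(S)$ is $C^2$ on $\mathcal U$ and its Hessian is $M(S)$-Lipschitz there, where $\ex M(S)<\infty$.
\item[\textbf{(P3)}] \textbf{Hessian Moments.} $\ex\|\nabla^2f_{\theta_0}(S)\|^2<\infty$ and $H=\ex\nabla^2f_{\theta_0}(S)\succ0$.
\item[\textbf{(P4)}] \textbf{Data CLT.} $X_n=\sqrt n(\that-\theta_0)\dlim N_d(0,\Sigma_1)$, where $\Sigma_1=H^{-1}\mathcal IH^{-1}$ and the matrix $\mathcal I=\ex[\nabla f_{\theta_0}(S)\nabla f_{\theta_0}(S)^\top]$ is finite.
\end{enumerate}
Below, $X\sim N_d(0,\Sigma_1)$ and $Z\sim N_d(0,H^{-1})$ are independent. The next proposition describes every random quantity on the right of \eqref{eq:identity}.

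\begin{proposition}[Joint Limit of Sampling Error and Score]\label{prop:joint}
Assume \eqref{eq:standing} and (P1)--(P4). Then \eqref{eq:identity} holds with probability tending to one, and
\[
\tdp\plim\theta_0,\qquad
(X_n,J_n^{-1}W_n)\dlim(X,Z),\qquad
\|J_n^{-1}-H^{-1}\|=O_p(\sigma_n+\lambda_n).
\]
\end{proposition}

The joint limit theorem is an immediate consequence, although the confidence region does not need it.

\begin{theorem}[Joint Asymptotics, \citealp{chen2026}]\label{thm:joint}
Assume \eqref{eq:standing} and (P1)--(P4).
\begin{enumerate}
\item[(i)] If $\beta_n\to\beta\in[0,\infty)$, then $\bigl(X_n,\sqrt{k_n}(\tdp-\that)\bigr)\dlim(X,Z-\beta H^{-1}\theta_0)$.
\item[(ii)] If $\beta_n\to\infty$, then $\bigl(X_n,\lambda_n^{-1}(\tdp-\that)\bigr)\dlim(X,-H^{-1}\theta_0)$.
\item[(iii)] If $\beta_n(n^{-1/2}+\lambda_n)\to0$, then $\bigl(X_n,\sqrt{k_n}\{(I_d+\lambda_nH^{-1})\tdp-\that\}\bigr)\dlim(X,Z)$.
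\end{enumerate}
\end{theorem}

\subsection{Asymptotic Confidence Region}

We state the main theorem in a form that does not separate cases.

\begin{theorem}[Asymptotic Confidence Region]\label{thm:main}
Assume \eqref{eq:standing}, (P1)--(P4) and $\Sigma_1\succ0$. Let $\hat\Sigma_{1,n}\plim\Sigma_1$ and $\hat\Sigma_{2,n}\plim H^{-1}$ be symmetric random matrices, and let $B_n$ be random matrices with
\begin{equation}\label{eq:centering}
\lambda_n^2+\lambda_n\|B_n-H^{-1}\|=o_p(\sigma_n).
\end{equation}
Put
\[
\tilde\theta_n=(I_d+\lambda_nB_n)\,\tdp,
\qquad
\hat V_n=\hat\Sigma_{1,n}+\frac n{k_n}\hat\Sigma_{2,n}.
\]
Then $\sqrt n\,\hat V_n^{-1/2}(\tilde\theta_n-\theta_0)\dlim N_d(0,I_d)$. Consequently, for $\alpha\in(0,1)$, the ellipsoid
\[
\mathcal C_n=\bigl\{\theta\in\R^d:n(\tilde\theta_n-\theta)^\top\hat V_n^{-1}(\tilde\theta_n-\theta)\le\chi^2_{d,1-\alpha}\bigr\}
\]
satisfies $\pr(\theta_0\in\mathcal C_n)\to1-\alpha$.
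\end{theorem}

The three matrix estimators may depend on the data, on $\tdp$ and on further privacy noise. The ratio $n/k_n$ may vanish, diverge or oscillate. In the next corollary, parts (a) and (b) are the theorem in Section~4.3 of \citet{chen2026}, and parts (a), (c) and (d) are its extension in their Appendix~C.

\begin{corollary}[GDP Confidence Regions, \citealp{chen2026}]\label{cor:gdp}
Assume (P1)--(P4) and $\Sigma_1\succ0$, and let $\hat\Sigma_{1,n}$ and $\hat\Sigma_{2,n}$ be as in Theorem~\ref{thm:main}. The conclusions of that theorem hold for
\begin{enumerate}
\item[(a)] the ExpMech with $\epsilon_nn\to\infty$, $\tilde\theta_n=\tdp$ and $\hat V_n=\hat\Sigma_{1,n}+\frac{L^2}{\mu\epsilon_n^2n}\hat\Sigma_{2,n}$.
\end{enumerate}
They also hold for the RegExpMech with $0<\mu_n=o(n)$, $\epsilon_n\sqrt{n\mu_n}\to\infty$ and $\hat V_n=\hat\Sigma_{1,n}+\frac{L^2}{\epsilon_n^2\mu_n}\hat\Sigma_{2,n}$ in each of the following cases, where $\bar\sigma_n=\{n^{-1}+(\epsilon_n^2n\mu_n)^{-1}\}^{1/2}$:
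\begin{enumerate}
\item[(b)] $\tilde\theta_n=(I_d+\frac{\mu_n}n\hat\Sigma_{2,n})\tdp$ and $\kappa_n\to\kappa\in(0,\infty)$;
\item[(c)] $\tilde\theta_n=\tdp$ and $\mu_n=o(n\bar\sigma_n)$;
\item[(d)] $\tilde\theta_n=(I_d+\frac{\mu_n}n\hat\Sigma_{2,n})\tdp$, $\mu_n^2=o(n^2\bar\sigma_n)$ and $\mu_n\|\hat\Sigma_{2,n}-H^{-1}\|=o_p(n\bar\sigma_n)$.
\end{enumerate}
\end{corollary}

\section{Conclusion and Discussion}\label{sec:discussion}

The proof shows that the ExpMech behaves asymptotically like objective perturbation with Gaussian noise. The release solves $\nabla Q_n(\theta)=W_n/\sqrt{k_n}$, and the conditional law of $W_n$ approaches $N_d(0,H)$ for all regular data. Linearizing this equation gives both the variance term $H^{-1}/k_n$ and the correction factor $I_d+\lambda_nH^{-1}$.

Laplace's method gives more than coverage requires. In the proofs of \citet{chen2026} it yields conditional convergence in total variation, and for ordinary posteriors it can handle nonsmooth convex losses \citep{hjort1993,brunel2026}. We prove weak convergence, which is what the theorem asserts, under the smoothness that it assumes. We do not reprove the results of \citet{chen2026} on almost-sure rates, on the fixed-data bias expansion and correction, or on Hessian stability, since none is needed here. Like theirs, our analysis assumes exact sampling and fixed dimension.

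\appendix

\section{Proofs}\label{app:proofs}

We use the continuity theorem for moment generating functions \citep{curtiss1942}, combined with the Cram\'er--Wold device, in the following form: if $\ex e^{t^\top Y_n}$ is finite and converges to $e^{t^\top Ht/2}$ for every $t\in\R^d$, then $Y_n\dlim N_d(0,H)$. Throughout, $n$ is sufficiently large.

\begin{proof}[Proof of Lemma~\ref{lem:consistency}]
Let $4c$ be the smallest eigenvalue of $H$. Since $\nabla F_n(\that)=0$, Taylor's theorem and \eqref{eq:hessian} give $F_n(\theta)-F_n(\that)\ge c\delta_n^2$ when $\|\theta-\that\|=\delta_n$. By convexity along rays from $\that$, the same bound holds for every $\theta\in\Theta$ with $\|\theta-\that\|>\delta_n$. For such $\theta$, convexity of $Q_n$ gives
\[
Q_n(\theta)-Q_n\Bigl(\frac{\theta+\that}2\Bigr)
\ge\frac{Q_n(\theta)-Q_n(\that)}2
\ge\frac{c\delta_n^2}2-\frac{\lambda_n\|\that\|^2}4
\ge\frac{c\delta_n^2}4,
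\]
because $\lambda_n\le\delta_n^4$ and $\that$ is bounded. Therefore
\[
\pr(\|\tdp-\that\|>\delta_n)
\le e^{-ck_n\delta_n^2/4}\int_{\R^d}\pi_n\Bigl(\frac{\theta+\that}2\Bigr)\,d\theta
=2^de^{-ck_n\delta_n^2/4}.
\]
This tends to zero, since $k_n\delta_n^2\ge\sqrt{k_n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $A_n$ be the closed ball of radius $2\delta_n$ about $\that$. Fix $t\in\R^d$ and put $h=t/\sqrt{k_n}$, so that $\|h\|\le\|t\|\delta_n^2\le\delta_n$. By Taylor's theorem, \eqref{eq:hessian} and $\lambda_n\to0$,
\[
\pi_n(\theta+h)=\pi_n(\theta)\exp\Bigl\{-\sqrt{k_n}\,t^\top\nabla Q_n(\theta)-\tfrac12t^\top Ht+o(1)\Bigr\}
\]
uniformly over $\theta\in A_n$. Integrating over $A_n$ gives
\[
\pr(\tdp\in A_n+h)
=\pr(\tdp\in A_n)\;\ex\bigl[e^{-t^\top W_n}\bigm|\tdp\in A_n\bigr]\;e^{-t^\top Ht/2+o(1)}.
\]
Both $A_n$ and $A_n+h$ contain the ball of radius $\delta_n$ about $\that$, so both probabilities tend to one by Lemma~\ref{lem:consistency}. Thus, given $\tdp\in A_n$, the moment generating function of $W_n$ converges everywhere to that of $N_d(0,H)$; it is finite because $\nabla Q_n$ is bounded on $A_n$. The conditioning event has probability tending to one, so $W_n\dlim N_d(0,H)$.
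\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conditional}]
Lemma~\ref{lem:consistency} and \eqref{eq:hessian} give $\tdp\plim\theta_0$ and $J_n\plim H$. With probability tending to one, \eqref{eq:identity} with $B=0$ gives
\begin{equation}\label{eq:uncorrected}
\sqrt{k_n}(\tdp-\that)=J_n^{-1}W_n-\beta_nJ_n^{-1}\tdp.
\end{equation}
Apply Lemma~\ref{lem:score} and Slutsky's theorem, dividing first by $\beta_n$ in case (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stack}]
Write $\varphi(t)=\ex e^{it^\top Y}$. Conditioning on $D_n$ and using bounded convergence,
\[
\bigl|\ex e^{iv^\top T_n+it^\top Y_n}-\varphi(t)\,\ex e^{iv^\top T_n}\bigr|
\le\ex\bigl|\ex[e^{it^\top Y_n}\mid D_n]-\varphi(t)\bigr|\to0.
\]
Hence the joint characteristic function converges to $\varphi(t)\,\ex e^{iv^\top T}$, and L\'evy's continuity theorem applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
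Take $K=\ex M(S)+1$. By (P2) and the law of large numbers, with probability tending to one,
\begin{equation}\label{eq:random-hessian}
\|\nabla^2F_n(\theta)-H\|\le\|\nabla^2F_n(\theta_0)-H\|+K\|\theta-\theta_0\|
\qquad\text{for all }\theta\in\mathcal U.
\end{equation}
The first term on the right is $O_p(n^{-1/2})$ by (P3) and Chebyshev's inequality, and so is $\|\that-\theta_0\|$ by (P4). Hence $D_n$ is regular with probability tending to one.

By Lemmas~\ref{lem:consistency} and~\ref{lem:score}, for each $t$ the two quantities
\[
\pr\bigl(\|\tdp-\that\|>\delta_n\bigm|D_n\bigr)
\qquad\text{and}\qquad
\bigl|\ex[e^{it^\top W_n}\mid D_n]-e^{-t^\top Ht/2}\bigr|
\]
tend to zero along every sequence of regular datasets. They do so uniformly over regular datasets, as one sees by choosing for each $n$ a dataset within $1/n$ of the supremum. Both therefore tend to zero in probability.

The first limit gives $\tdp\plim\theta_0$. By \eqref{eq:random-hessian}, $J_n\plim H$, and \eqref{eq:identity} holds with probability tending to one. The second limit, Lemma~\ref{lem:stack} and Slutsky's theorem give $(X_n,J_n^{-1}W_n)\dlim(X,Z)$.

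Finally, \eqref{eq:identity} with $B=0$ gives $\tdp-\that=O_p(k_n^{-1/2}+\lambda_n)$. Averaging \eqref{eq:random-hessian} over the segment gives $J_n-H=O_p(\sigma_n+\lambda_n)$, and $J_n^{-1}-H^{-1}=J_n^{-1}(H-J_n)H^{-1}$ has the same order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Parts (i) and (ii) follow from \eqref{eq:uncorrected}, Proposition~\ref{prop:joint} and Slutsky's theorem. For (iii), take $B=H^{-1}$ in \eqref{eq:identity} and multiply by $\sqrt{k_n}$. The result is $J_n^{-1}W_n+O_p(\beta_n(\sigma_n+\lambda_n))$, and $\beta_n(\sigma_n+\lambda_n)\le\beta_n(n^{-1/2}+\lambda_n)+\lambda_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $B=B_n$ in \eqref{eq:identity}. By Proposition~\ref{prop:joint} and \eqref{eq:centering}, the last term there has norm at most
\[
\bigl\{\lambda_n\|B_n-H^{-1}\|+O_p(\lambda_n\sigma_n+\lambda_n^2)\bigr\}\|\tdp\|=o_p(\sigma_n).
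\]
Put $w_n=1/(n\sigma_n^2)\in(0,1)$, so that $1-w_n=1/(k_n\sigma_n^2)$. Then
\begin{align*}
\frac{\tilde\theta_n-\theta_0}{\sigma_n}&=\sqrt{w_n}\,X_n+\sqrt{1-w_n}\,J_n^{-1}W_n+o_p(1),\\
\frac{\hat V_n}{n\sigma_n^2}&=w_n\Sigma_1+(1-w_n)H^{-1}+o_p(1).
\end{align*}
Consider a subsequence along which $w_n\to w\in[0,1]$, and let $V=w\Sigma_1+(1-w)H^{-1}\succ0$. Along it, the first line converges in distribution to $N_d(0,V)$ and the second converges in probability to $V$. Hence
\[
\sqrt n\,\hat V_n^{-1/2}(\tilde\theta_n-\theta_0)
=\Bigl(\frac{\hat V_n}{n\sigma_n^2}\Bigr)^{-1/2}\frac{\tilde\theta_n-\theta_0}{\sigma_n}
\dlim N_d(0,I_d).
\]
By compactness of $[0,1]$, any subsequence contains one of this kind, so the whole sequence converges. The squared norm then converges to $\chi^2_d$, which gives the coverage.
\end{proof}

\section{Proofs of the GDP Specializations}\label{app:special}

\begin{proof}[Proof of Corollary~\ref{cor:gdp}]
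Table~\ref{tab:calibration} gives \eqref{eq:standing} and the formulas for $\hat V_n$, so only \eqref{eq:centering} has to be checked. In (a), $\lambda_n=0$. In (b), take $B_n=\hat\Sigma_{2,n}$; since $\lambda_n\le\beta_n\sigma_n=O(\sigma_n)$, consistency of $B_n$ and $\lambda_n\to0$ suffice. In (c) and (d), $\bar\sigma_n^2=n^{-1}+(L^2k_n)^{-1}$, so $\bar\sigma_n=O(\sigma_n)$. The stated rates then give \eqref{eq:centering} with $B_n=0$ and with $B_n=\hat\Sigma_{2,n}$, respectively.
\end{proof}

\emph{Normalizations in the Limit Theorems.}
\citet{chen2026} scale the mechanism error by $\epsilon_nn=L\sqrt{k_n/\mu}$ for the ExpMech and by $\epsilon_n\sqrt{n\mu_n}=L\sqrt{k_n}$ for the RegExpMech. With these factors, Corollary~\ref{cor:conditional} and Theorem~\ref{thm:joint} give their covariances $(L^2/\mu)H^{-1}$ and $L^2H^{-1}$ and their shift $-\kappa H^{-1}\theta_0$. The condition in Theorem~\ref{thm:joint}(iii) reads $\epsilon_n\mu_n^{3/2}=o(n)$ and $\epsilon_n\mu_n^{5/2}=o(n^{3/2})$. This is the weaker of their two sufficient conditions, and it holds whenever $\kappa_n$ is bounded. Their fixed-data assumptions imply (R1) and (R2) for large $n$, with $K=\sup_nn^{-1}\sum_{i\le n}M(s_i)$.

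\begin{thebibliography}{99}

\bibitem[Awan et~al.(2019)]{awan2019}
J.~Awan, A.~Kenney, M.~Reimherr and A.~Slavkovi\'c.
Benefits and pitfalls of the exponential mechanism with applications to Hilbert spaces and functional PCA.
In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Brunel(2026)]{brunel2026}
V.-E. Brunel.
Bernstein--von Mises theorem for log-concave posteriors.
arXiv:2602.10256, 2026.

\bibitem[B\"ucher and Kojadinovic(2019)]{bucher2019}
A.~B\"ucher and I.~Kojadinovic.
A note on conditional versus joint unconditional weak convergence in bootstrap consistency results.
\emph{Journal of Theoretical Probability}, 32:1145--1165, 2019.

\bibitem[Castillo and Rousseau(2015)]{castillo2015}
I.~Castillo and J.~Rousseau.
A Bernstein--von Mises theorem for smooth functionals in semiparametric models.
\emph{Annals of Statistics}, 43:2353--2383, 2015.

\bibitem[Chaudhuri et~al.(2011)]{chaudhuri2011}
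K.~Chaudhuri, C.~Monteleoni and A.~D. Sarwate.
Differentially private empirical risk minimization.
\emph{Journal of Machine Learning Research}, 12:1069--1109, 2011.

\bibitem[Chen et~al.(2026)]{chen2026}
Y.-W. Chen, Y.~H. Cho and J.~Awan.
Private confidence regions for M-estimation via exponential mechanism asymptotics.
arXiv:2611.38389, 2026.

\bibitem[Curtiss(1942)]{curtiss1942}
J.~H. Curtiss.
A note on the theory of moment generating functions.
\emph{Annals of Mathematical Statistics}, 13:430--433, 1942.

\bibitem[Dong et~al.(2022)]{dong2022}
J.~Dong, A.~Roth and W.~J. Su.
Gaussian differential privacy.
\emph{Journal of the Royal Statistical Society, Series B}, 84:3--37, 2022.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography Conference}, 2006.

\bibitem[Fathi(2019)]{fathi2019}
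M.~Fathi.
Stein kernels and moment maps.
\emph{Annals of Probability}, 47:2172--2185, 2019.

\bibitem[Gopi et~al.(2022)]{gopi2022}
S.~Gopi, Y.~T. Lee and D.~Liu.
Private convex optimization via exponential mechanism.
In \emph{Conference on Learning Theory}, 2022.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
N.~L. Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes.
Technical report, 1993. arXiv:1107.3806.

\bibitem[McSherry and Talwar(2007)]{mcsherry2007}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2007.

\bibitem[Miller(2021)]{miller2021}
J.~W. Miller.
Asymptotic normality, concentration, and coverage of generalized posteriors.
\emph{Journal of Machine Learning Research}, 22:1--53, 2021.

\bibitem[Reimherr and Awan(2019)]{reimherr2019}
M.~Reimherr and J.~Awan.
KNG: The $K$-norm gradient mechanism.
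In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Rivoirard and Rousseau(2012)]{rivoirard2012}
V.~Rivoirard and J.~Rousseau.
Bernstein--von Mises theorem for linear functionals of the density.
\emph{Annals of Statistics}, 40:1489--1523, 2012.

\bibitem[Rosa(2026)]{rosa2026}
P.~Rosa.
Semiparametric Bernstein--von Mises theorems from Stein's method.
arXiv:2609.37939, 2026.

\bibitem[Wang et~al.(2019)]{wang2019}
Y.~Wang, D.~Kifer and J.~Lee.
Differentially private confidence intervals for empirical risk minimization.
\emph{Journal of Privacy and Confidentiality}, 9(1), 2019. arXiv:1804.03794.

\end{thebibliography}

\end{document}
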